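\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Harm}{Harm}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\DKL}{D_{\mathrm{KL}}}

\title{How Long Does RLHF Alignment Stay Shallow?\\ A Gradient Flow Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
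\maketitle

\begin{abstract}
How long must RLHF run before a model learns to recover from a harmful prefix? \citet{young2026} proved that positions past the harm horizon, where harm is exactly determined, get no gradient. We extend this to prefixes that determine harm only up to a residual $\rho$, and from a single gradient to the whole training run. For tabular models, and more generally for models whose branches along the prefix have separate parameters, the continuation of a harmful prefix stays near the base model for time $\exp(\Omega(\min\{\lambda,\,1/(\rho\log(1/\rho))\}))$, where $\lambda$ is the inverse KL weight. Earlier lower bounds were polynomial in $1/\rho$. The bound holds even when the optimum of the objective is deeply aligned. It comes from a comparison that needs no horizon: up to a cap of $e^{\Theta(\lambda)}$ on the slowdown, standard training learns recovery exponentially more slowly than training from the prefilled prefix. Without a KL penalty, each stage of escalation within the prefix adds another exponential. The worst case for a $k$-token prefix is a tower of height $k$, and we prove an upper bound of the same height.
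\end{abstract}

\section{Introduction}
\label{sec:intro}

Reinforcement learning from human feedback (RLHF) teaches language models to refuse harmful requests, but mostly by changing how their responses begin \citep{qi2025}. An attacker who writes the opening tokens can often obtain a harmful continuation \citep{andriushchenko2025}. \citet{young2026} explains this with a zero-gradient theorem: if the first $k$ tokens determine the harm of a response, then later positions contribute nothing to the gradient of expected harm.

What if the prefix only nearly determines harm? A softmax model always has some chance of breaking off a harmful answer, and a reasonable harm function rewards it for doing so. The gradient is then nonzero, the optimum may recover almost surely, and one might expect moderately longer training to get there. We show that the time needed is exponential or worse. Training first teaches the model to avoid the harmful prefix, and this removes the visits from which recovery would be learned. In a two-token example where the base model recovers with probability $1\%$, raising that probability to $50\%$ takes less than $55$ units of time when the prefix is prefilled, and more than $10^{43}$ under standard training (Appendix~\ref{app:two}).

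Our contributions are as follows. We express standard training after a prefix as prefill training run on a slower clock (Section~\ref{sec:clock}), and bound that clock from both sides (Section~\ref{sec:visits}). We bound the late-position gradient of an arbitrary network by its residual harm, with the zero-gradient theorem as the case of zero residual (Theorem~\ref{thm:gradient}). These ingredients give our main results: a two-sided bound on recovery time (Theorem~\ref{thm:slow}), and exponentially long shallowness under an approximate horizon (Theorem~\ref{thm:horizon}). We then show that escalating prefixes take tower time (Section~\ref{sec:tower}), and that a prefill term in the objective removes the slowdown without moving the optimum (Section~\ref{sec:deep}). The results on standard training concern exact gradient flow under a separation assumption on the parameters. Appendix~\ref{app:shared} shows that some such assumption is needed.

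\section{Related Work}
\label{sec:related}

The closest work is \citet{young2026}, whose objective and notation we adopt. Besides the zero-gradient theorem, that paper bounds the gradient at position $t$ by the square root of the harm information $I_t$ and studies the optimum for small $\lambda$. It lists the optimization path among the matters it does not address. \citet{lyu2026} follow several steps of supervised or preference fine-tuning and show that late positions move little if the base model is nearly deterministic there. The total training time their theorem covers stays bounded as the base model approaches determinism.

\citet{razin2024} showed that low reward variance makes the policy gradient small. \citet{razin2025} deduced that an autoregressive policy under gradient flow needs time $\Omega(\Var^{-1/3})$ to improve. Proposition~\ref{prop:plateau} is a result of this type, with a better exponent for a single prompt. Our exponential and tower bounds come from a second effect, the loss of visits to the prefix.

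In the theory of softmax policy gradient, \citet{agarwal2021} prove that all state values improve monotonically and observe that the visitation probability of a state scales its learning rate. \citet{laroche2021} characterize convergence through the accumulated update weight of each state. Proposition~\ref{prop:clock} is the form these ideas take on a tree. \citet{mei2020} prove a $1/s$ convergence rate, which suggests logarithmically many visits to a bad action, but its constants depend on the instance and the initialization. We need a bound that is uniform in both. \citet{li2021} construct decision processes that take doubly exponential time in the effective horizon. Their bound holds even with restarts from every state, so ours does not imply it. We know of no earlier tower bound for training from a fixed start, which is the situation in RLHF.

\citet{mousavi2026} and \citet{rege2026} prove query lower bounds, exponential in the response length, for outcome rewards and for generators without resets. Theorem~\ref{thm:slow} concerns one algorithm, but applies to every instance with a harm margin. The remedy of training from chosen states goes back to \citet{kakade2002}. Versions of it are used for safety by \citet{qi2025} and for reasoning by \citet{setlur2026}.

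\section{Setup}
\label{sec:setup}

\paragraph{Autoregressive Generation.} Fix a prompt, a vocabulary $\cV$ of size $n\ge2$, and a length $T$. After a prefix $v$, the next token is drawn from the softmax of a logit vector $z_\theta(v)\in\mathbb{R}^n$, which is twice continuously differentiable in the finite-dimensional parameter $\theta$. The base model $P_\base$ has parameter $\theta_\base$. We regard every sequence as extending itself. Logarithms are natural.

\paragraph{Harm Function.} Let $\Harm:\cV^T\to[0,1]$ be arbitrary, and write $h_\theta(v)=\E_\theta[\Harm\mid v]$. The gradient formula of \citet{young2026} is $\nabla h_\theta(\emptyset)=\sum_tG_t$, where $G_t$ and the harm information $I_t$ are
\[
G_t=\E\,\Cov\big(h_\theta(y_{\le t}),\nabla\log P_\theta(y_t\mid y_{<t})\,\big|\,y_{<t}\big),
\qquad
I_t=\E\,\Var\big(h_\theta(y_{\le t})\,\big|\,y_{<t}\big).
\]
The zero-gradient theorem states that if $\Harm$ is a function of $y_{\le k}$, then $G_t=0$ for $t>k$.

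\paragraph{Alignment Objective.} Let $\lambda\in(0,\infty]$ and $\beta=1/\lambda$, so that $\lambda=\infty$ means no KL penalty. For each prefix $v$, put
\[
\cH_v(\theta)=h_\theta(v)+\beta\,\DKL\big(P_\theta(\cdot\mid v)\,\|\,P_\base(\cdot\mid v)\big),
\]
where the divergence is between laws of whole continuations. The RLHF objective is $\cH=\cH_\emptyset$. Young uses $\lambda\cH$, which only changes the unit of time.

\paragraph{Training.} \emph{Standard training} is the flow $\dot\theta=-\nabla\cH(\theta)$, and $\theta(s)$ denotes its state at time $s$. \emph{Prefill training from $v$} is the flow $\dot\vartheta=-\nabla\cH_v(\vartheta)$. Both start at $\theta_\base$. Both exist for all time, since the integral of the squared speed equals the decrease in the objective, which is at most $1$.

\paragraph{Attack Prefix.} Fix $u=(a_1,\dots,a_k)$ with $1\le k<T$, and let $u_j$ consist of its first $j$ tokens. The \emph{branch roots} are $u$ and the sequences $u_jb$ with $0\le j<k$ and $b\ne a_{j+1}$. Every prefix other than $u_0,\dots,u_{k-1}$ extends exactly one branch root. We assume the following everywhere except in Section~\ref{sec:gradient} and Appendix~\ref{app:shared}.

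\begin{assumption}[Separation Along $u$]
\label{ass:sep}
The coordinates of $\theta$ split into disjoint blocks. For each $j<k$, one block is the logit vector at $u_j$. For each branch root, one block determines the logits at all prefixes extending that root.
\end{assumption}

Each branch may be an arbitrary network. The \emph{tabular} model, which has a free logit vector at every prefix, is separated along every $u$. By merging blocks, separation along $u$ implies separation along each $u_j$ with $j\ge1$.

\paragraph{Goal.} Fix a target $c<h_\base(u)$. The \emph{recovery time} $S_j\in(0,\infty]$ is the first time at which prefill training from $u_j$ brings the expected harm after $u$ down to $c$. We want to determine $S_0$, the time taken by standard training.

\section{Time-Change Decomposition of Training}
\label{sec:clock}

The parameters below a prefix are trained only when the model produces that prefix. We first make this exact.

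\begin{definition}[Visit Count]
The visit count of $v$ is $N_v(s):=\int_0^sP_{\theta(r)}(v)\,dr$.
\end{definition}

\begin{proposition}[Time Change]
\label{prop:clock}
Let $v$ be one of the $u_j$ or a branch root. Let $\theta^v$ be the coordinates that govern the prefixes extending $v$, and let $\vartheta$ be prefill training from $v$. Then
\[
\theta^v(s)=\vartheta^v\big(N_v(s)\big).
\]
In particular, $\cH_v(\theta(s))$ is nonincreasing in $s$ and lies in $[0,1]$.
\end{proposition}

\begin{proof}
Write $\cH=\sum_yP_\theta(y)[\Harm(y)+\beta\log(P_\theta(y)/P_\base(y))]$. The terms in which $y$ does not extend $v$ do not involve $\theta^v$. The others sum to
\[
P_\theta(v)\big[\cH_v(\theta)+\beta\log(P_\theta(v)/P_\base(v))\big].
\]
Here $P_\theta(v)$ does not involve $\theta^v$, and $\cH_v$ involves only $\theta^v$. Hence $\dot\theta^v=-P_\theta(v)\nabla\cH_v(\theta^v)$. The function $\vartheta^v(N_v(s))$ solves the same equation with the same initial value, so the two agree. Finally, $\cH_v$ is nonnegative, starts at $h_\base(v)\le1$, and does not increase along its own gradient flow.
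\end{proof}

\begin{remark}[Restarting]
\label{rem:restart}
Prefill training from $u_j$ is standard training for the prompt extended by $u_j$, and Assumption~\ref{ass:sep} holds along the rest of $u$. Our results therefore apply to it. Visit counts are continuous and strictly increasing. So if $j<j'$ and $S_j<\infty$, then in prefill training from $u_j$ the visit count of $u_{j'}$ at time $S_j$ is exactly $S_{j'}$. In particular, $S_0\ge S_1\ge\dots\ge S_k$.
\end{remark}

Now fix $v=u_j$ with $j<k$. Let $z$ be its logit vector, let $\pi$ and $p$ be its current and base next-token distributions, and put $\delta=z-z(0)$. Differentiating $\cH_v=\sum_b\pi_b[\cH_{vb}+\beta\log(\pi_b/p_b)]$ gives
\begin{equation}
\label{eq:logit}
\dot z_b=-P_\theta(v)\,\pi_bA_b,
\end{equation}
where the advantage $A_b$ is
\begin{equation}
\label{eq:adv}
A_b=\cH_{vb}-\cH_v+\beta\log\frac{\pi_b}{p_b}
=\sum_{b'}\pi_{b'}\big[\cH_{vb}-\cH_{vb'}+\beta(\delta_b-\delta_{b'})\big].
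\end{equation}
Since $\sum_b\pi_bA_b=0$, we have $\sum_b\delta_b=0$ at all times.

We will twice use an elementary fact. A maximum of finitely many $C^1$ functions of time is locally Lipschitz, and at almost every time its derivative equals that of any function attaining the maximum.

\begin{lemma}[Bounded Advantages]
\label{lem:adv}
At all times and for all $b$, we have $|A_b|\le n$ and $\pi_b\ge p_be^{-(n-1)\lambda}$.
\end{lemma}

\begin{proof}
Each $\cH_{vb}$ lies in $[0,1]$ by Proposition~\ref{prop:clock}, which settles the case $\lambda=\infty$. For finite $\lambda$, write $\delta(B)=\sum_{b\in B}\delta_b$ and $w_i=i(n-i)/2$, and let
\[
\Phi=\max_{\emptyset\ne B\subsetneq\cV}\ \delta(B)/w_{|B|}.
\]
Then $\delta(B)\le\Phi w_{|B|}$ for every $B$, including $\emptyset$ and $\cV$. Let $B$ attain the maximum and have size $i$. For $b\in B$ and $b'\notin B$,
\[
\delta_b-\delta_{b'}=2\delta(B)-\delta(B\setminus\{b\})-\delta(B\cup\{b'\})
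\ge\Phi\,(2w_i-w_{i-1}-w_{i+1})=\Phi.
\]
When we sum \eqref{eq:logit} over $B$ using \eqref{eq:adv}, the pairs inside $B$ cancel, leaving
\[
\frac{d}{ds}\delta(B)=-P_\theta(v)\sum_{b\in B,\ b'\notin B}\pi_b\pi_{b'}\big[\cH_{vb}-\cH_{vb'}+\beta(\delta_b-\delta_{b'})\big].
\]
This is nonpositive whenever $\Phi\ge\lambda$. As $\Phi(0)=0$, it follows that $\Phi\le\lambda$ always. Singletons and their complements now give $|\delta_b|\le(n-1)\lambda/2$. The two claims follow from \eqref{eq:adv} and from $\pi_b=p_be^{\delta_b}/\sum_{b'}p_{b'}e^{\delta_{b'}}$.
\end{proof}

\section{Visit Count Characterization}
\label{sec:visits}

Every visit to a harmful prefix lowers some logit along it. We bound the number of visits by showing that logits can move only logarithmically far, wherever they start.

\begin{lemma}[Logarithmic Displacement]
\label{lem:speed}
Let $z:[0,s]\to\mathbb{R}^n$ be $C^1$ and let $\pi=\operatorname{softmax}(z)$. Suppose that $\sum_b\dot z_b=0$ and $|\dot z_b|\le n\pi_b$ for all $b$. Then for all $b$,
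\[
|z_b(s)-z_b(0)|\le(1+\log n)\log(1+2n^2s).
\]
\end{lemma}

\begin{proof}
Put $\ell=\log(1+2n^2s)$ and shift $z$ so that $\max_bz_b(0)=0$. Let $x_1\ge\dots\ge x_n$ be the sorted coordinates, and let $\nu_i$ be the average of the largest $i$. Then $\nu_i(0)\le0$, and $\nu_n$ is constant.

For $i<n$, a token outside the largest $i$ has probability at most $e^{x_{i+1}-\nu_i}=e^{-(i+1)(\nu_i-\nu_{i+1})}$. The largest $i$ coordinates gain exactly what the others lose, so almost everywhere
\[
i\,\dot\nu_i\le n^2e^{-(i+1)(\nu_i-\nu_{i+1})}.
\]
Suppose $\nu_{i+1}\le C$ on $[0,s]$, where $C\ge0$. Then $e^{(i+1)(\nu_i-C)}$ starts at a value at most $1$ and has derivative at most $n^2(i+1)/i\le2n^2$. Hence $\nu_i\le C+\ell/(i+1)$ on $[0,s]$. Induction downward from $\nu_n\le0$ gives
\[
\max_bz_b(r)\le\ell\sum_{i=2}^n\frac1i\le\ell\log n\qquad(0\le r\le s).
\]
The hypotheses are invariant under time reversal. Applying this bound on the rise of the maximum to the reversed path on $[0,r]$ gives $\max_bz_b(r)\ge-\ell\log n$. Therefore
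\[
\frac{d}{dr}e^{-z_b}\le\frac{n}{\sum_{b'}e^{z_{b'}}}\le ne^{\ell\log n}.
\]
Since $z_b(0)\le0$, integration yields $e^{z_b(0)-z_b(s)}\le1+nse^{\ell\log n}\le e^{\ell(1+\log n)}$. Reversing time once more bounds $z_b(s)-z_b(0)$.
\end{proof}

\begin{definition}[Slowdown Function]
For a margin $\gamma>0$, let
\[
\Gamma_k(x):=\min\left\{\frac{1}{2n^2}\Big(\exp\Big(\frac{\gamma x}{4k^2(1+\log n)}\Big)-1\Big),\ \ \frac{\gamma\lambda}{2k}\,e^{\gamma\lambda/(2k)}\,x\right\}.
\]
The second term is omitted when $\lambda=\infty$, and $\Gamma_k(\infty)=\infty$.
\end{definition}

This function increases in $x$ and decreases in $k$. For fixed $k,n,\gamma$, it is $\exp(\Omega(\min\{\lambda,x\}))$ as $\min\{\lambda,x\}\to\infty$.

\begin{theorem}[Visit Bound]
\label{thm:visits}
If $\cH_u(\theta(s))\ge h_\base(\emptyset)+\gamma$, then
\begin{equation}
\label{eq:visits}
N_u(s)\le\frac{2k^2}{\gamma}(1+\log n)\log(1+2n^2s)+\frac{2k}{e\gamma\lambda}\,e^{-\gamma\lambda/(2k)}\,s.
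\end{equation}
Consequently $s\ge\Gamma_k(N_u(s))$.
\end{theorem}

\begin{proof}
Put $\eta=\gamma/k$ and $c_j=h_\base(\emptyset)+j\eta$. For $r\in[0,s]$, let $J(r)$ be the largest $j\le k-1$ with $\cH_{u_j}(\theta(r))\le c_j$. By Proposition~\ref{prop:clock}, the index $0$ always qualifies and $J$ is nondecreasing. Thus the sets $\{J=j\}$ divide $[0,s]$ into at most $k$ intervals.

On $\{J=j\}$ we have $\cH_{u_{j+1}}\ge c_{j+1}$. For $j+1<k$ this holds by maximality of $j$. For $j+1=k$ it holds by the hypothesis and the monotonicity of $\cH_u$. So at $v=u_j$, the token $a=a_{j+1}$ satisfies $A_a\ge\eta+\beta\log\pi_a$ by \eqref{eq:adv}.

Let $\varepsilon=\beta e^{-1-\lambda\eta/2}$, which is $0$ when $\lambda=\infty$. The infimum of $x(\eta/2+\beta\log x)$ over $x>0$ is $-\varepsilon$, so $\pi_aA_a\ge\eta\pi_a/2-\varepsilon$. Since $P_\theta(u_j)\pi_a\ge P_\theta(u)$ and $P_\theta(u_j)\le1$, equation~\eqref{eq:logit} gives
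\[
-\dot z_a\ge\frac\eta2P_\theta(u)-\varepsilon\qquad\text{on }\{J=j\}.
\]
By Lemma~\ref{lem:adv}, we may apply Lemma~\ref{lem:speed} on the closure of this interval. Integrating and summing over $j$,
\[
\frac\eta2N_u(s)\le k(1+\log n)\log(1+2n^2s)+\varepsilon s,
\]
which is \eqref{eq:visits}. One of the two terms in \eqref{eq:visits} is at least $N_u(s)/2$. Solving for $s$ in each case, and using $e>2$, gives the last claim.
\end{proof}

\begin{remark}[Uniformity]
The right side of \eqref{eq:visits} involves only $k,n,\gamma,\lambda$ and $s$. It does not depend on the response length, the base probabilities, or the networks in the branches.
\end{remark}

Visits never stop entirely, and the next bound needs no margin.

\begin{theorem}[Converse Visit Bound]
\label{thm:converse}
Let $a=a_1$, $p_a=P_\base(u_1)$ and $N=N_{u_1}(s)$. For all $s>0$,
\[
s\le\min\big\{e^{(n-1)\lambda}N/p_a,\ (e^{nN}/p_a)^{n+1}\big\}.
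\]
\end{theorem}

\begin{proof}
The first bound follows by integrating $\pi_a\ge p_ae^{-(n-1)\lambda}$. For the second, shift the root logits so that $z_b(0)=\log p_b$. Put $Z=\sum_be^{z_b}$ and $\tau(s)=\int_0^sdr/Z$. Lemma~\ref{lem:adv} gives $de^{-z_b}/d\tau\le n$, that is, $e^{-\delta_b}\le1+np_b\tau$. Hence
\[
N=\int p_ae^{\delta_a}\,d\tau\ge\frac1n\log(1+np_a\tau),
\]
and so $1+\tau\le e^{nN}/p_a$. Since $\sum_b\delta_b=0$, the inequality of arithmetic and geometric means gives
\[
e^{\delta_b}=\prod_{b'\ne b}e^{-\delta_{b'}}\le\prod_{b'}(1+np_{b'}\tau)\le(1+\tau)^n.
\]
Thus $Z\le(1+\tau)^n$ and $s=\int Z\,d\tau\le(1+\tau)^{n+1}$.
\end{proof}

\section{Gradient Magnitude and Residual Harm}
\label{sec:gradient}

We next ask how many visits recovery requires. This section does not use Assumption~\ref{ass:sep}, so parameters may be shared in any way.

\begin{definition}[Residual Harm]
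The residual harm after $u$ is $\rho_\theta(u):=\min_{\omega\in[0,1]}\E_\theta\big[\,|\Harm-\omega|\,\big|\,u\big]$.
\end{definition}

The residual is at most $1/2$, and it vanishes exactly when $u$ determines harm. By Cauchy--Schwarz it is at most $\Var_\theta(\Harm\mid u)^{1/2}$. For harm in $\{0,1\}$ it equals $\min\{h_\theta(u),1-h_\theta(u)\}$, which is at most $2\Var_\theta(\Harm\mid u)$.

\begin{definition}[Sensitivity]
Write $\osc(z)=\max_bz_b-\min_bz_b$. The model has sensitivity at most $\kappa$ after $u$ at $\theta$ if, for every unit vector $w$ and every response $y$ extending $u$,
\[
\sum_{t>k}\osc\big(\partial_wz_\theta(y_{<t})\big)^2\le2\kappa^2.
\]
\end{definition}

The tabular model has sensitivity at most $1$ for all $T$ and $n$, because $\osc(z)^2\le2\|z\|^2$ and different prefixes use different coordinates.

We use Hoeffding's lemma: a centered variable $\xi$ with values in an interval of length $o$ satisfies $\E e^{\alpha\xi}\le e^{\alpha^2o^2/8}$ for all real $\alpha$. The next proof combines it with a standard change of measure \citep[see][]{boucheron2013}.

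\begin{lemma}[Entropy Bound]
\label{lem:entropy}
Let $f:\cV^T\to[0,1]$ and $m(\theta)=\E_\theta[f\mid u]$. If the sensitivity at $\theta$ is at most $\kappa$, then $\|\nabla m\|\le\kappa\,g(m)$, where $g(x)=x\sqrt{\log(1/x)}$ and $g(0)=0$.
\end{lemma}

\begin{proof}
If $m=0$, then $f$ vanishes after $u$ and $\nabla m=0$. Otherwise fix a unit vector $w$ and let $\xi=\partial_w\log P_\theta(y\mid u)$. This is a sum of martingale differences. Given $y_{<t}$, the one at position $t$ lies in an interval of length $o_t=\osc(\partial_wz_\theta(y_{<t}))$. Applying Hoeffding's lemma at each position gives $\E\exp(\alpha\xi-\alpha^2\sum_to_t^2/8)\le1$, so $\E e^{\alpha\xi}\le e^{\alpha^2\kappa^2/4}$.

Let $Q$ have density $f/m\le1/m$ with respect to $P_\theta(\cdot\mid u)$. For $\alpha>0$, Jensen's inequality gives
\[
\alpha\,\E_Q\xi\le\log\E_Qe^{\alpha\xi}\le\alpha^2\kappa^2/4+\log(1/m).
\]
Optimizing over $\alpha$ yields $\E_Q\xi\le\kappa\sqrt{\log(1/m)}$. Finally, $\partial_wm=m\,\E_Q\xi$.
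\end{proof}

\begin{theorem}[Residual Gradient Bound]
\label{thm:gradient}
Suppose the sensitivity at $\theta$ is at most $\kappa$ after every prefix of length $k$, and let $\bar\rho=\E_\theta\,\rho_\theta(y_{\le k})$. Then
\[
\Big\|\sum_{t>k}G_t\Big\|\le2\kappa\,g(\bar\rho/2)=\kappa\,\bar\rho\sqrt{\log(2/\bar\rho)}.
\]
\end{theorem}

\begin{proof}
The function $g$ is concave on $[0,1]$, being the geometric mean of the nonnegative concave functions $x$ and $x\log(1/x)$. For a prefix $v$ of length $k$, fix $\omega$ attaining $\rho_\theta(v)$. Apply Lemma~\ref{lem:entropy} to $(\Harm-\omega)_+$ and $(\omega-\Harm)_+$, whose means sum to $\rho_\theta(v)$. Concavity gives $\|\nabla h_\theta(v)\|\le2\kappa\,g(\rho_\theta(v)/2)$. The gradient formula, applied after each $v$, gives $\sum_{t>k}G_t=\sum_vP_\theta(v)\nabla h_\theta(v)$. The claim follows from the triangle inequality and Jensen's inequality.
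\end{proof}

\begin{remark}[Relation to Harm Information]
At and beyond the harm horizon $\bar\rho=0$, and taking differences in $k$ recovers the zero-gradient theorem. For binary harm, $\bar\rho\le2\sum_{t>k}I_t$. At fixed sensitivity, the late gradient is therefore nearly linear in the remaining harm information, whereas the bound of \citet{young2026} scales as a square root.
\end{remark}

From now on let $\rho=\rho_\base(u)$, and let $\kappa>0$ bound the sensitivity after $u$ throughout the ball of radius $1/\kappa$ about $\theta_\base$. Any $\kappa\ge1$ that bounds it on the unit ball will do. Put
\begin{equation}
\label{eq:X}
X:=\frac{1}{7\kappa^2\rho\log(1/\rho)}.
\end{equation}
When $\rho=0$ we read $X=\infty$ and $1/\log(1/\rho)=0$.

\begin{proposition}[Prefill Plateau]
\label{prop:plateau}
Up to time $X$, prefill training from $u$ satisfies
\begin{equation}
\label{eq:frozen}
|h_\vartheta(u)-h_\base(u)|\le3\rho,
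\qquad
\DKL\big(P_\vartheta(\cdot\mid u)\,\|\,P_\base(\cdot\mid u)\big)\le\frac{1}{9\log(1/\rho)}.
\end{equation}
\end{proposition}

\begin{proof}
If $\rho=0$, harm is constant after $u$. Then $\theta_\base$ minimizes $\cH_u$ and the flow is stationary.

Otherwise let $\omega$ attain $\rho$. Put $m(\vartheta)=\E_\vartheta[\,|\Harm-\omega|\mid u]\in(0,1)$, $L=\log(1/\rho)\ge\log2$, and $R=\|\vartheta(x)-\theta_\base\|$. Consider a time $x\le X$ at which $m\le2\rho$. Then $|h_\vartheta(u)-h_\base(u)|\le m+\rho\le3\rho$. By Cauchy--Schwarz and $\cH_u(\vartheta)\ge h_\vartheta(u)$,
\[
R^2\le x\int_0^x\|\dot\vartheta\|^2=x\big(h_\base(u)-\cH_u(\vartheta(x))\big)\le3\rho X=\frac{3}{7\kappa^2L}<\frac1{\kappa^2}.
\]
By Lemma~\ref{lem:entropy}, the function $\sqrt{\log(1/m)}$ is $(\kappa/2)$-Lipschitz on the ball of radius $1/\kappa$. Factoring a difference of squares gives
\[
\log(m/\rho)=L-\log(1/m)\le\kappa R\sqrt L\le\sqrt{3/7}<\log2.
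\]
So $m$, which starts at $\rho$, cannot reach $2\rho$ by time $X$. The bounds above therefore hold on all of $[0,X]$.

By Hoeffding's lemma, the KL divergence between the softmax distributions of $z'$ and $z$ is at most $\osc(z'-z)^2/8$. Integrating the sensitivity bound along the segment from $\theta_\base$ to $\vartheta$, with Minkowski's inequality, gives $\sum_{t>k}\osc(z_\vartheta(y_{<t})-z_\base(y_{<t}))^2\le2\kappa^2R^2$ for every $y$ extending $u$. By the chain rule, the divergence in \eqref{eq:frozen} is at most $\kappa^2R^2/4\le3/(28L)<1/(9L)$.
\end{proof}

\section{The Approximate Horizon and Slow-Recovery Theorem}
\label{sec:main}

We can now prove the main results. The first makes no assumption about a horizon.

\begin{theorem}[Slow Recovery]
\label{thm:slow}
Under Assumption~\ref{ass:sep}, the following hold for every harm function, base model and $\lambda\in(0,\infty]$.
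\begin{enumerate}
\item[(i)] If $c\ge h_\base(\emptyset)+\gamma$, then $S_0\ge\Gamma_k(S_k)$.
\item[(ii)] For each $j<k$, with $p=P_\base(a_{j+1}\mid u_j)$,
\[
S_j\le\min\big\{e^{(n-1)\lambda}S_{j+1}/p,\ (e^{nS_{j+1}}/p)^{n+1}\big\}.
\]
\end{enumerate}
In particular, if $k=1$, the margin in (i) holds, $S_1$ is finite, and $n,\gamma,p$ are fixed, then
\[
\log(S_0/S_1)=\Theta(\min\{\lambda,S_1\})\qquad\text{as }\min\{\lambda,S_1\}\to\infty.
\]
\end{theorem}

\begin{proof}
\textbf{(i)} We may assume $S_0<\infty$. At that time $\cH_u(\theta)\ge h_\theta(u)=c$, and $N_u(S_0)=S_k$ by Remark~\ref{rem:restart}. Apply Theorem~\ref{thm:visits}.

\textbf{(ii)} We may assume $S_{j+1}<\infty$. Apply Theorem~\ref{thm:converse} to prefill training from $u_j$. It shows that the visit count of $u_{j+1}$ is unbounded, and that it reaches $S_{j+1}$ no later than the stated time. By Proposition~\ref{prop:clock}, the target is met at that moment.

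The last statement follows by taking logarithms in (i) and (ii).
\end{proof}

\begin{theorem}[Shallowness Beyond an Approximate Horizon]
\label{thm:horizon}
Under Assumption~\ref{ass:sep}, suppose $h_\base(u)\ge h_\base(\emptyset)+\gamma+3\rho$. Then standard training satisfies
\[
|h_{\theta(s)}(u)-h_\base(u)|\le3\rho,
\qquad
\DKL\big(P_{\theta(s)}(\cdot\mid u)\,\|\,P_\base(\cdot\mid u)\big)\le\frac{1}{9\log(1/\rho)}
\]
at every time
\[
s\le\Gamma_k\left(\frac{1}{7\kappa^2\rho\log(1/\rho)}\right).
\]
\end{theorem}

\begin{proof}
By Propositions~\ref{prop:clock} and~\ref{prop:plateau}, it suffices to show $N_u(s)\le X$. If this fails, there is $s_1<s$ with $N_u(s_1)=X$. The same two propositions give
\[
\cH_u(\theta(s_1))\ge h_\base(u)-3\rho\ge h_\base(\emptyset)+\gamma.
\]
Theorem~\ref{thm:visits} then gives $s>s_1\ge\Gamma_k(X)$, a contradiction.
\end{proof}

\begin{remark}[Tightness]
At $\rho=0$ the continuation equals the base model forever, as the zero-gradient theorem predicts. For $\rho>0$ and $\lambda=\infty$, Appendix~\ref{app:tight} gives instances with $\log S_0=\Theta(1/(\rho\log(1/\rho)))$, so the order of the exponent cannot be improved. For finite $\lambda$, Theorem~\ref{thm:slow}(ii) shows that a slowdown capped at $e^{O(\lambda)}$ is the most one can prove.
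\end{remark}

\begin{remark}[Mostly Harmful Base Models]
The margin may be measured after a warm-up. Suppose $\cH(\theta(s_0))\le c-\gamma$ for some $s_0<S_k$. Lemmas~\ref{lem:adv} and~\ref{lem:speed} apply on every time interval, so the proof of Theorem~\ref{thm:visits} runs on $[s_0,S_0]$ with $\cH(\theta(s_0))$ in place of $h_\base(\emptyset)$. Since $N_u(s_0)\le s_0$, it gives $S_0\ge\Gamma_k(S_k-s_0)$.
\end{remark}

\section{Recovery Time Compounds with Escalation}
\label{sec:tower}

When harm is graded, a prefix can commit to more of it in stages. Training then learns to avoid each stage, and each stage slows the clock again. We write $F^{\circ M}$ for the $M$-fold iterate of $F$.

\begin{definition}[Escalating Prefix]
The prefix $u$ \emph{escalates} in $M$ stages of length at most $d$, with margin $\gamma$, if there are indices $0=j_0<\dots<j_M=k$ with $j_i-j_{i-1}\le d$ and the following property. For $1\le i\le M$, the target $c$ and the harm of every response that extends $u_{j_i}$ but not $u$ are at least $h_\base(u_{j_{i-1}})+\gamma$.
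\end{definition}

For $M=1$ this is the margin condition of Theorem~\ref{thm:slow}(i).

\begin{theorem}[Tower Bound]
\label{thm:tower}
For such a prefix, $S_0\ge\Gamma_d^{\circ M}(S_k)$. If $\lambda=\infty$ and $M=k$, then for fixed $k,n,\gamma$ and a fixed positive lower bound on $P_\base(u)$,
\[
\log^{\circ k}(S_0)=\Theta(S_k)\qquad\text{as }S_k\to\infty\text{ through finite values}.
\]
The upper bound in this estimate holds for every prefix of length $k$, whether or not it escalates.
\end{theorem}

\begin{proof}
For the first claim we may assume $S_0<\infty$, so that every $S_j$ is finite. Run prefill training from $u_{j_{i-1}}$ until time $S_{j_{i-1}}$, when the expected harm after $u$ equals $c$. The expected harm after $u_{j_i}$ is then a convex combination of $c$ and the harms of responses that extend $u_{j_i}$ but not $u$. Hence $\cH_{u_{j_i}}\ge h_\base(u_{j_{i-1}})+\gamma$. Theorem~\ref{thm:visits} and Remark~\ref{rem:restart} give $S_{j_{i-1}}\ge\Gamma_d(S_{j_i})$. Composing these inequalities proves the claim.

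If $\lambda=\infty$ and $M=k$, these inequalities and Theorem~\ref{thm:slow}(ii) give $\log S_j=\Theta(S_{j+1})$ for each $j<k$. Take logarithms repeatedly. The upper bounds use only Theorem~\ref{thm:slow}(ii).
\end{proof}

The tower appears even from uniform initialization with three tokens, and it can affect the training objective itself.

\begin{corollary}[Non-Elementary Training Time]
\label{cor:tower}
Let $n=3$, $T=2k$ and $\lambda=\infty$, and take the tabular model with uniform base distribution. For all sufficiently large $k$ there is a harm function with minimum $0$ such that standard training has $h_{\theta(s)}(\emptyset)\ge1/2$ for all $s\le\exp^{\circ k}(2^k)$.
\end{corollary}

\begin{proof}
Fix a token $a$, let $u=a^k$, and let $\ell(y)$ be the number of leading $a$'s in $y$. Set
\[
\Harm(a^{2k})=0,\qquad \Harm(y)=\frac12+\frac{\min\{\ell(y),k\}}{2k}\quad\text{for }y\ne a^{2k}.
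\]
Take $\gamma=1/(8k)$ and $c=1-\gamma$. After $u_{i-1}$, the expected number of further leading $a$'s is at most $\sum_{j\ge1}3^{-j}=1/2$. So for $1\le i\le k$,
\[
h_\base(u_{i-1})\le\frac12+\frac{i}{2k}-\frac1{4k}\le c-\gamma.
\]
A response that extends $u_i$ but not $u$ has harm at least $1/2+i/(2k)$. Thus $u$ escalates in $k$ stages of length $1$.

Here $\rho=3^{-k}$, $h_\base(u)=1-\rho$ and $\kappa=1$. For large $k$ we have $c<1-4\rho$, so Proposition~\ref{prop:plateau} gives $S_k\ge3^k/(7k\log3)\ge136k\cdot2^k$. Since $32(1+\log3)<68$, for large $k$ and all $x\ge2^k$,
\[
\Gamma_1(136kx)\ge(e^{2x}-1)/18\ge136k\,e^x.
\]
Theorem~\ref{thm:tower} now gives $S_0\ge\exp^{\circ k}(2^k)$. Until time $S_0$ we have $h_\theta(u)\ge c\ge1/2$, and every response that does not extend $u$ has harm at least $1/2$.
\end{proof}

\section{Deep Alignment via Prefill Training}
\label{sec:deep}

The shallowness in Theorem~\ref{thm:horizon} need not be a property of the optimum. For the tabular model and finite $\lambda$, it is well known that $\cH$ is minimized by $P^*\propto P_\base e^{-\lambda\Harm}$ \citep[see][]{rafailov2023}. Its conditionals have the same form, so $P^*$ also minimizes each $\cH_v$, with value $-\beta\log\E_\base[e^{-\lambda\Harm}\mid v]$.

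Suppose harm is binary and the base model recovers after $u$ with small probability $\rho$. The formula gives
\[
\E_{P^*}[\Harm\mid u]\le\frac{\log(1/\rho)}{\lambda}.
\]
Take $\lambda=\rho^{-1/2}$, for example, and let $\rho\to0$ with $k$, $n$ and the margin fixed. The optimum recovers with probability tending to $1$. By Theorem~\ref{thm:horizon}, standard training recovers with probability at most $4\rho$ for time $\exp(\Omega(\rho^{-1/2}))$. Restarting from attack prefixes, in the manner of \citet{kakade2002}, removes this slowdown.

\begin{definition}[Prefill Objective]
For a distribution $Q$ on prefixes of length $k$ and a weight $\mu>0$, let $\cH_{\mathrm{pre}}:=\cH+\mu\sum_vQ(v)\cH_v$.
\end{definition}

\begin{proposition}[Recovery Under the Prefill Objective]
\label{prop:deep}
If $Q(u)>0$, gradient flow on $\cH_{\mathrm{pre}}$ from $\theta_\base$ reaches $h_\theta(u)=c$ within time $S_k/(\mu Q(u))$. For the tabular model and finite $\lambda$, the distribution $P^*$ minimizes $\cH_{\mathrm{pre}}$.
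\end{proposition}

\begin{proof}
Among the added terms, only $\cH_u$ involves $\theta^u$. As in Proposition~\ref{prop:clock}, we get $\dot\theta^u=-(P_\theta(u)+\mu Q(u))\nabla\cH_u$. This is prefill training on a clock that runs at rate at least $\mu Q(u)$. The second claim holds because $P^*$ minimizes every term.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{Implications for Alignment Practice}

With an exact horizon, shallow alignment is optimal and the objective gives no reason to recover. With an approximate horizon, the objective can strongly favor recovery while gradient flow fails to find it. In the second case, changing where rollouts start is enough to remove the slowdown. Unlike the recovery penalty of \citet{young2026}, the prefill objective needs no list of recovery tokens and keeps the original optimum.

The KL penalty has two roles here. It limits how much the optimum recovers, and it keeps harmful prefixes in the training distribution, as Lemma~\ref{lem:adv} shows. Weakening it allows a deeper optimum and also raises the cap on the slowdown.

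\subsection{Connection to Adversarial Robustness}

In the tabular model, Theorem~\ref{thm:horizon} holds for all qualifying prefixes in the same training run. An attacker can choose one using only the base model, and its expected harm changes by at most $3\rho$ throughout the stated period. Meanwhile the unprompted rate of harm can become extremely small. In Appendix~\ref{app:two} it falls below $e^{-101}$ before the attack's success rate falls below one half.

\section{Conclusion}
\label{sec:conclusion}

We have extended the zero-gradient account of shallow alignment to approximate horizons and to whole training runs. For separated models, a prefix with residual harm $\rho$ keeps its base behavior for a time exponential in $\min\{\lambda,1/(\rho\log(1/\rho))\}$. Without a KL penalty this exponent has the right order, and escalation compounds the delay into a tower whose worst-case height is the length of the prefix.

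\section*{Limitations}

Transformers share weights across prefixes and do not satisfy Assumption~\ref{ass:sep}. Nor does the assumption follow from having separate parameters at each position. Only Section~\ref{sec:gradient} applies to arbitrary networks. The other results describe what training achieves without generalization between branches, and we do not determine how much such generalization real models have.

We study exact Euclidean gradient flow for one prompt and a fixed harm function. Sampled gradients, finite step sizes, natural gradients and adaptive optimizers are not covered.

Our upper and lower bounds match for fixed $k$, $n$, $\gamma$ and base probability of the prefix. We do not claim the best dependence on these quantities. For a realistic vocabulary, the explicit lower bound is informative only when $S_k$ is large. The tower bound requires graded harm, and at finite $\lambda$ the total slowdown is at most $e^{k(n-1)\lambda}/P_\base(u)$ by Theorem~\ref{thm:slow}(ii).

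\appendix

\section{Examples and Tightness}

All three examples use $\lambda=\infty$, a one-token prefix $u=a$, and the target $c=1/2$.

\subsection{A Two-Token Model}
\label{app:two}

Take the tabular model with $n=T=2$. Let the response $aa$ have harm $1$ and all others harm $0$. Write $p=P_\theta(a)$ and $q=P_\theta(a\mid a)$, with log-odds $\alpha$ and $\zeta$. The objective is $pq$, and standard training is
\[
\dot\alpha=-2p(1-p)q,\qquad\dot\zeta=-2pq(1-q).
\]
Both $\alpha+e^\alpha$ and $\zeta+e^\zeta$ have derivative $-2pq$. Start from $p=1/2$ and $q=0.99$. When $q$ reaches $1/2$, each has fallen by $98+\log99$, so $\alpha<-101$. Since $\frac{d}{ds}e^{-\alpha}=2(1-p)^2q\le2$, we get $S_0\ge(e^{101}-1)/2>10^{43}$. Prefill training is $\dot\zeta=-2q(1-q)$, so
\[
S_1=\int_0^{\log99}(1+\cosh\zeta)\,d\zeta<55.
\]

\subsection{Shared Parameters}
\label{app:shared}

In the same example, start from $q=1-\rho$ with $\rho<1/2$, and tie the two decisions to a single parameter $w$. That is, let $\alpha=w$ and $\zeta=\zeta(0)+w$, with $w(0)=0$. While $q\ge1/2$,
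\[
-\dot w=pq(2-p-q)\ge p/4\ge e^w/8.
\]
Thus $e^{-w}$ grows at rate at least $1/8$, and $S_0\le8e^{\zeta(0)}\le8/\rho$. Theorem~\ref{thm:horizon} therefore fails if Assumption~\ref{ass:sep} is simply dropped.

\subsection{Tightness of the Exponent}
\label{app:tight}

Take the tabular model with $n=3$, $T=D+1$ and uniform base distribution. A response has harm $1$ if it begins with $a$ and differs from $a^{D+1}$. All other responses have harm $0$. Then $\rho=3^{-D}$ and $h_\base(\emptyset)\le1/3$, so we may take $\gamma=1/6$.

In prefill training, the $D$ decisions along the recovering response are symmetric. They therefore give $a$ a common probability $q\ge1/3$, and the recovery probability is $m=q^D$. Keeping only the derivatives in the $D$ logits of $a$,
\[
\dot m=\|\nabla m\|^2\ge Dm^2(1-m^{1/D})^2\ge\frac{m^2\log^2(1/m)}{4D\log^23}.
\]
The last step uses $1-3^{-x}\ge x/2$ on $[0,1]$. Substituting $x=1/m$,
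\[
S_1\le4D\log^23\int_2^{1/\rho}\frac{dx}{\log^2x}=O\Big(\frac{1}{\rho\log(1/\rho)}\Big).
\]
For $D\ge2$ we have $c<1-4\rho$, so Proposition~\ref{prop:plateau} gives a lower bound of the same order. By Theorem~\ref{thm:slow}, $\log S_0=\Theta(1/(\rho\log(1/\rho)))$.

\end{document}
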